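\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\mathsf{T}}
\DeclareMathOperator{\cum}{cum}

\begin{document}
\title{Exact Pruning Criteria for Non-Gaussian Fast SBL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast sparse Bayesian learning (F-SBL) maximizes a marginal likelihood over one prior precision at a time and prunes a weight when no finite maximizer exists. For non-Gaussian models, M\"oderl, Leitinger and Fleury gave one sufficient condition for pruning a weight and another for keeping it. They showed that the two conditions cover all cases when the model is Gaussian.

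In this paper, we determine exactly for which priors and smooth noise densities the two conditions cover all cases, whatever the dictionary, the data and the other precisions. For smooth positive densities this happens if and only if the negative log-densities $V$ of both the noise and the prior satisfy $V''>0$ and $V^{(4)}+2(V'')^2\geq4\sqrt{V''}\,|V'''|$. For general priors one adds the weak limits of such densities. In these models the sign of one second derivative decides pruning, and the maximizer is unique when it exists. In every other model this test discards, for some dictionary and data, a weight that should be kept. As an example, the test is exact for the Bessel~K prior in Gaussian noise if and only if the shape parameter is at least $10$.
\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) \cite{tipping2001} gives each weight of a linear model its own prior precision and estimates the precisions by maximizing the marginal likelihood. For Gaussian noise and priors, Faul and Tipping \cite{faul2001} described the marginal likelihood as a function of one precision. Either it is increasing, so that the weight is pruned, or it has a unique maximum, and a simple test tells the two cases apart. Fast SBL (F-SBL) \cite{tipping2003} is built on this dichotomy.

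M\"oderl, Leitinger and Fleury \cite{moederl2025} asked what remains of it without the Gaussian assumptions. Let $f$ be the likelihood of one weight after the other weights have been integrated out. They proved that the weight is pruned if $f(x)+f(-x)<2f(0)$ for all $x>0$, and that it is kept if $f''(0)>0$. They also proved that one of these conditions always holds if $f$ is Gaussian. For other $f$, the first condition requires knowing $f$ on the whole line, and their results leave open whether a gap remains between the two.

Yoshida and Watanabe obtained the dichotomy for the one-parameter lasso \cite{yoshida2018} and for the group lasso with an orthogonal dictionary and groups of size one or three \cite{yoshida2025}, all in Gaussian noise. For a general dictionary and one hyperparameter shared by all weights, they derived a pruning test under the hypothesis that the marginal likelihood is quasi-concave \cite[Theorem~2]{yoshida2025}. Other works add a hyperprior but keep the model Gaussian given the hyperparameters \cite{pedersen2015,li2025}. In all these settings the prior under study is integrated against a Gaussian likelihood. With a general dictionary, however, $f$ also involves the priors of all other active weights. It is then a high-dimensional integral without a closed form.

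\subsection*{Contribution}
We characterize the models in which the two conditions of \cite{moederl2025} are complementary for all dictionaries and data.
\begin{itemize}
\item We give a differential inequality on the noise density and the prior under which a weight is pruned if and only if $f''(0)\leq0$. The full dichotomy of \cite{faul2001} then holds, including uniqueness of the maximizer (Theorem~\ref{thm:suff}).
\item We prove the converse. In every other model there is an instance in which neither condition of \cite{moederl2025} holds and the test based on $f''(0)$ gives the wrong answer (Theorem~\ref{thm:nec}).
\item We apply the characterization to standard priors. The Bessel~K family has a sharp threshold at shape $10$. The Laplace, logistic and Student's $t$ densities all fail.
\end{itemize}
The proof rests on two properties of this fourth-order inequality. It controls the global shape of $f(x)+f(-x)$, and it is preserved by marginalization, as log-concavity is by Pr\'ekopa's theorem \cite{prekopa1973}.

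\section{Signal Model and Known Pruning Criteria}
\label{sec:model}

Let $\bm y=\bm A\bm x+\bm v$ with dictionary $\bm A=[\bm a_1\cdots\bm a_M]\in\R^{N\times M}$. The entries of $\bm v$ are independent with probability density function (PDF) $q$. The weights are $x_j=\gamma_j^{-1/2}X_j$, where the $X_j$ have PDF $p$ and are independent of each other and of $\bm v$. The value $\gamma_j=\infty$ means $x_j=0$.

We call the pair $(p,q)$ the \emph{model}. An \emph{instance} consists of the sizes $N$ and $M$, a dictionary $\bm A$, an observation $\bm y$, an index $i$ with $\bm a_i\neq\bm0$, and precisions $\gamma_j\in(0,\infty]$ for $j\neq i$. Given an instance, the likelihood of the $i$th weight is
\begin{equation}\label{eq:f}
f(x)=\E\prod_{n=1}^N q\Big(y_n-A_{ni}x-\sum_{j\neq i}A_{nj}\gamma_j^{-1/2}X_j\Big).
\end{equation}
The marginal likelihood as a function of $\gamma=\gamma_i$ is
\begin{equation}\label{eq:ell}
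\ell(\gamma)=\int f(\gamma^{-1/2}u)\,p(u)\dd u .
\end{equation}
F-SBL sets $\hat\gamma$ to a maximizer of $\ell$ on $(0,\infty)$ if there is one. Otherwise it sets $\hat\gamma=\infty$, which prunes the weight.

For a function $g$ on $\R$ we write $\bar g(x)=g(x)+g(-x)$. Under regularity assumptions, Theorems~1 and~2 of \cite{moederl2025} state that $\hat\gamma=\infty$ if
\begin{equation}\label{eq:prune}
\bar f(x)<\bar f(0)\quad\text{for all }x>0,
\end{equation}
and that $\hat\gamma<\infty$ if
\begin{equation}\label{eq:keep}
f''(0)>0 .
\end{equation}

\section{Analysis of the Marginal Likelihood Under Non-Gaussian Noise and Priors}
\label{sec:analysis}

We make three assumptions throughout. The first two are those of \cite{moederl2025} on the prior. The third provides the smoothness of $f$ that is assumed there.
\begin{enumerate}
\item[A1:] $p$ is even and has unit variance.
\item[A2:] $p$ has a finite fourth moment $m_4$.
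\item[A3:] $q$ is positive and of class $C^4$, and $q$ and its first four derivatives are bounded.
\end{enumerate}
By A3 and $\bm a_i\neq\bm0$, the function $f$ is positive, integrable and $C^4$ with bounded derivatives. In particular it vanishes at infinity. Hence $\ell$ is continuously differentiable and tends to $0$ as $\gamma\downarrow0$. Taylor's theorem and dominated convergence give\footnote{In \cite[Lemma~1]{moederl2025} the remainder after the second term is written as $o(\gamma^{-2})$. It is $O(\gamma^{-2})$ in general. This does not affect the two theorems of that paper, but the third term matters here.}
\begin{equation}\label{eq:expansion}
\ell(\gamma)=f(0)+\frac{f''(0)}{2\gamma}+\frac{m_4f^{(4)}(0)}{24\gamma^2}+o(\gamma^{-2})
\end{equation}
as $\gamma\uparrow\infty$. It follows that $\hat\gamma<\infty$ whenever $\ell$ exceeds $f(0)$ somewhere.

Our condition on a $C^4$ function $V$ is
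\begin{equation}\label{eq:C}
V''>0,\qquad V^{(4)}+2(V'')^2\geq4\sqrt{V''}\,|V'''| .
\end{equation}
Let $\cC$ be the class of functions $g=e^{-V}$ for which \eqref{eq:C} holds on $\R$. A PDF is \emph{admissible} if it is a weak limit of PDFs in $\cC$. For positive $C^4$ priors, admissibility is the same as membership in $\cC$, see Remark~1. The class $\cC$ is invariant under invertible affine changes of variable and under multiplication by positive constants. If it contains $g$, it contains all shifted and tilted versions
\[
g_{z,t}(x)=e^{tx}g(z+x),\qquad z,t\in\R .
\]

We need four lemmas. The first explains where \eqref{eq:C} comes from.

\begin{lemma}\label{lem:local}
(a) Let $g=e^{-V}$ be positive, integrable and $C^4$ on $\R$. Then $g\in\cC$ if and only if
\begin{equation}\label{eq:implication}
g_{z,t}''(0)=0\quad\Longrightarrow\quad g_{z,t}^{(4)}(0)\leq0
\end{equation}
for all $t$ and all $z$ with $V''(z)>0$. In this case
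\begin{equation}\label{eq:third}
|V'''|\leq\tfrac23(V'')^{3/2}.
\end{equation}
(b) If $V_1$ and $V_2$ satisfy \eqref{eq:C} and \eqref{eq:third} on an interval, so does $V_1+V_2$.
\end{lemma}
Inequality \eqref{eq:third} is a self-concordance bound in the sense of \cite{nesterov1994}. In the proofs we write $h$, $T$, $Q$ for the second, third and fourth derivatives of $V$.

\begin{proof}
(a) Put $G=t-V'(z)$ and evaluate $h,T,Q$ at $z$. Then
\begin{align}
g_{z,t}''(0)/g(z)&=G^2-h,\label{eq:second}\\
g_{z,t}^{(4)}(0)/g(z)&=G^4-6G^2h+3h^2-4GT-Q.\notag
\end{align}
At $G=\pm\sqrt h$ the last expression is $-2h^2\mp4\sqrt h\,T-Q$. So \eqref{eq:implication} says exactly that \eqref{eq:C} holds on the open set $\{h>0\}$. Suppose that it does. This set is not empty, because $g$ is integrable. Let $I$ be one of its components and put $r=h^{-1/2}$ on $I$. Since $r'=-T/(2h^{3/2})$ and $rr''=3(r')^2-Q/(2h^2)$, Condition \eqref{eq:C} on $I$ is equivalent to
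\begin{equation}\label{eq:r}
rr''\leq\psi(|r'|),\qquad\psi(w)=(1-w)(1-3w).
\end{equation}

Assume $r'(x_0)<-1/3$ and choose $c\in(1/3,1)$ with $r'(x_0)<-c$. Wherever $r'=-c$, \eqref{eq:r} gives $r''<0$, so $r'$ cannot reach $-c$ from below. Thus $r'<-c$ on $I\cap[x_0,\infty)$. As $r>0$, the interval $I$ has a finite right endpoint. At that point $h\geq h(x_0)>0$ by continuity, which is impossible for a component of $\{h>0\}$. By reflection, $r'>1/3$ is impossible too. Hence $|r'|\leq1/3$, which is \eqref{eq:third}. Now $r$ is bounded on bounded subsets of $I$, so $h$ cannot vanish at a finite endpoint of $I$. Therefore $I=\R$.

(b) Let $h=h_1+h_2$, and likewise for $T$ and $Q$. We have $(\sqrt h-\sqrt{h_1})\sqrt{h_1}\leq h_2/2$, and the same with the indices exchanged. By \eqref{eq:third}, $(\sqrt h-\sqrt{h_j})|T_j|\leq h_1h_2/3$ for $j=1,2$. Hence
\[
Q+2h^2-4\sqrt h\,|T|\geq4h_1h_2-\tfrac83h_1h_2>0 .
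\]
The bound \eqref{eq:third} follows from $h_1^{3/2}+h_2^{3/2}\leq h^{3/2}$.
\end{proof}

The second lemma turns the local condition \eqref{eq:C} into a global statement.

\begin{lemma}\label{lem:global}
(a) If $g\in\cC$ and $g''(0)\leq0$, then $\bar g'<0$ on $(0,\infty)$.

(b) If $g\in\cC$ vanishes at infinity and $g''(0)>0$, there is $x_*>0$ with $\bar g'>0$ on $(0,x_*)$ and $\bar g'<0$ on $(x_*,\infty)$.

(c) A positive, integrable $C^4$ function that is a pointwise limit of members of $\cC$ belongs to $\cC$, provided these members are integrable.
\end{lemma}

\begin{proof}
We first note that \eqref{eq:third} holds for every $g\in\cC$. Indeed, its proof used integrability only to find a point with $h>0$.

\emph{Step 1: if $g\in\cC$, $x>0$ and $\bar g'(x)=0$, then $\bar g''(x)<0$.}
We have $g'(-x)=g'(x)=c$ for some $c$. The function $G=-V'$ is strictly decreasing and $g'=Gg$, so $c\neq0$. After reflecting $g$ if necessary, $c>0$ and $G>0$ on $[-x,x]$. On this interval put $\eta=\log g'$. Then
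\[
\eta'=G-\frac hG,\qquad\eta''=-h-\frac TG-\frac{h^2}{G^2}<0,
\]
where the sign follows from $h+h^2/G^2\geq2h^{3/2}/G$ and \eqref{eq:third}. Since $\eta$ is strictly concave and has equal values at $\pm x$,
\begin{equation}\label{eq:signs}
g'>c\ \text{ on }(-x,x),\qquad g''(-x)>0>g''(x).
\end{equation}
Now define
\[
K=-\eta''-\tfrac12(\eta')^2=2h+\frac TG+\frac{h^2}{2G^2}-\frac{G^2}2 .
\]
With $\omega=\sqrt h/G$, the bound $Q\geq-4\sqrt h\,T-2h^2$ gives
\begin{align*}
K'&=2T\Big(1+\frac h{G^2}\Big)+\frac QG+\frac{h^3}{G^3}+Gh\\
&\geq(\omega-1)^2\Big[2T+h^{3/2}\frac{(\omega+1)^2}{\omega}\Big].
\end{align*}
The bracket is at least $\frac83h^{3/2}$ by \eqref{eq:third}. Also, $\omega=1$ only at the unique zero of $\eta'$. So $K'>0$ except possibly at one point. Next, $(g'')^2/g'=g'(\eta')^2$ has derivative $-2Kg''$. Integration by parts yields
\[
\frac{g''(x)^2-g''(-x)^2}{c}=2\int_{-x}^xK'(w)\big(g'(w)-c\big)\dd w>0 .
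\]
Together with \eqref{eq:signs}, this proves $g''(x)+g''(-x)<0$.

Consequently $\bar g$ has at most one stationary point and no local minimum in $(0,\infty)$. In particular, it is quasi-concave on $[0,\infty)$.

\emph{Step 2: let $g=e^{-V}$ be any positive $C^2$ function with $V''(0)>0$ and $g''(0)\leq0$, such that $\overline{g_{0,t}}$ is quasi-concave on $[0,\infty)$ for every $t$. Then $\bar g\leq\bar g(0)$.}
If $g''(0)<0$, then $\bar g<\bar g(0)$ just to the right of $0$, and quasi-concavity prevents a return to the level $\bar g(0)$. If $g''(0)=0$, then by \eqref{eq:second} there are $t$ arbitrarily close to $0$ with $g_{0,t}''(0)<0$. Apply the first case to these and let $t\to0$.

\emph{Step 3: conclusion.}
In (a), a stationary point $x>0$ would imply $\bar g'>0$ on $(0,x)$ by Step~1, contradicting Step~2. So $\bar g'$ has constant sign, which is negative by Step~2. In (b), $\bar g$ increases near $0$ and tends to $0$, so it has a stationary point, and Step~1 applies. For (c), let $g$ be the limit. Quasi-concavity passes to pointwise limits, so every $\overline{g_{z,t}}$ is quasi-concave on $[0,\infty)$. If $V''(z)>0$ and $g_{z,t}''(0)=0$, Step~2 shows that $\overline{g_{z,t}}$ is maximal at $0$. This forces $g_{z,t}^{(4)}(0)\leq0$, and Lemma~\ref{lem:local}(a) gives $g\in\cC$.
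\end{proof}

The third lemma allows us to integrate out the other weights. We call a $C^4$ function $W$ on $\R^d$ \emph{regular} if its derivatives of orders two to four are bounded and $\nabla^2W\succeq\delta\bm I$ for some $\delta>0$.

\begin{lemma}\label{lem:marginal}
Let $W$ be regular on $\R\times\R^m$, and suppose that its restriction to every line satisfies \eqref{eq:C}. Then $x\mapsto\int e^{-W(x,\bm s)}\dd\bm s$ belongs to $\cC$.
\end{lemma}

The last lemma removes the need for regularity.

\begin{lemma}\label{lem:approx}
Let $g$ be a PDF that equals $e^{-V}$ on an open interval $I$ and is zero elsewhere. Suppose that $V$ satisfies \eqref{eq:C} and \eqref{eq:third} on $I$ and tends to $\infty$ at both ends of $I$. Then $g$ is the uniform and weak limit of PDFs $e^{-V_k}\in\cC$ with regular $V_k$. In particular, this holds for every PDF in $\cC$.
\end{lemma}

Lemmas~\ref{lem:marginal} and~\ref{lem:approx} are proved in Appendices~\ref{app:marginal} and~\ref{app:approx}. We can now state the exact pruning criterion.

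\begin{theorem}\label{thm:suff}
Let $q\in\cC$ and let $p$ be admissible. Then, for every instance, $f\in\cC$ and the following holds.
\begin{enumerate}
\item[(a)] If $f''(0)\leq0$, then \eqref{eq:prune} holds, $\ell$ is strictly increasing, and $\hat\gamma=\infty$.
\item[(b)] If $f''(0)>0$, then $\ell$ has exactly one stationary point, and this point is its unique global maximizer $\hat\gamma<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Delete the columns $j\neq i$ with $\gamma_j=\infty$. Suppose first that $q=e^{-V_q}$ and $p=e^{-V_p}$ lie in $\cC$ with regular $V_q$ and $V_p$. Then $f$ is proportional to the $i$th marginal of $e^{-W}$, where
\[
W(\bm x)=\sum_{n=1}^NV_q\big(y_n-(\bm A\bm x)_n\big)+\sum_{j\neq i}V_p(\gamma_j^{1/2}x_j).
\]
The form $\|\bm A\bm x\|^2+\sum_{j\neq i}\gamma_jx_j^2$ is positive definite because $\bm a_i\neq\bm0$. Hence $W$ is regular. On any line, each term of $W$ is either constant or satisfies \eqref{eq:C} and \eqref{eq:third}, and not all terms are constant. Lemmas~\ref{lem:local}(b) and~\ref{lem:marginal} give $f\in\cC$.

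In general, Lemma~\ref{lem:approx} and a diagonal argument give PDFs $q_k$ and $p_k$ of this special kind with $q_k\to q$ uniformly and $p_k\to p$ weakly. The argument above did not use A1, so the corresponding functions $f_k$ are integrable members of $\cC$. The integrand in \eqref{eq:f} is bounded and continuous, so $f_k\to f$ pointwise. Lemma~\ref{lem:global}(c) gives $f\in\cC$.

Put $s=\gamma^{-1/2}$. Since $p$ is even, \eqref{eq:ell} yields
\[
\frac{\mathrm d}{\mathrm ds}\ell(s^{-2})=\frac{J(s)}{s^2},\quad J(s)=\int_0^\infty x\bar f'(x)\,p(x/s)\dd x .
\]
In case (a), $\bar f'<0$ by Lemma~\ref{lem:global}(a). This gives \eqref{eq:prune} and $J<0$, so $\ell$ is strictly increasing in $\gamma$.

In case (b), a maximizer exists by \eqref{eq:expansion}. To show that $J$ has at most one zero we use the classical variation-diminishing argument \cite{karlin1968}. Weak limits of log-concave distributions are log-concave \cite{saumard2014}. So we may take $p$ to be even, log-concave, and positive exactly on some $(-b,b)$ with $b\leq\infty$. Let $s_1<s_2$ and $J(s_2)=0$. As $-\log p$ is convex and nondecreasing on $[0,b)$, the ratio $R(x)=p(x/s_1)/p(x/s_2)$ is nonincreasing on $(0,bs_2)$. It is not constant, since $R(0+)=1$ while its numerator and denominator have different integrals.

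Take $x_*$ from Lemma~\ref{lem:global}(b). If $x_*\geq bs_2$, then $J(s_2)>0$, a contradiction. So $x_*<bs_2$, and subtracting $R(x_*)J(s_2)=0$ from $J(s_1)$ gives
\[
J(s_1)=\int_0^{bs_2}x\bar f'(x)\big[R(x)-R(x_*)\big]p(x/s_2)\dd x .
\]
The integrand is nonnegative, and it is positive on an interval. Hence $J(s_1)>0$.
\end{proof}

\subsubsection*{Remark 1}
Let $\varphi_\epsilon$ be the centered Gaussian PDF with variance $\epsilon$. Theorem~\ref{thm:suff} with $N=1$, $M=2$ and $q=\varphi_\epsilon$ shows that $p*\varphi_\epsilon\in\cC$ if $p$ is admissible. Thus $p$ is admissible if and only if $p*\varphi_\epsilon\in\cC$ for all $\epsilon>0$. Letting $\epsilon\downarrow0$ and using Lemma~\ref{lem:global}(c), we see that a positive $C^4$ prior is admissible if and only if it belongs to $\cC$.
\medskip

The next theorem shows that neither hypothesis of Theorem~\ref{thm:suff} can be weakened.

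\begin{theorem}\label{thm:nec}
Suppose that $q\notin\cC$ or that $p$ is not admissible. Then there is an instance with
\begin{equation}\label{eq:failure}
f''(0)<0\quad\text{and}\quad\sup_{\gamma>0}\ell(\gamma)>f(0).
\end{equation}
For this instance neither \eqref{eq:prune} nor \eqref{eq:keep} holds, $\hat\gamma<\infty$, and $\ell$ is not quasi-concave.
\end{theorem}

\begin{proof}
If $q\notin\cC$, put $g=q$. Otherwise $p$ is not admissible. The PDFs
\[
g_\epsilon(x)=\frac1\epsilon\int q\Big(\frac{x-u}\epsilon\Big)p(u)\dd u
\]
converge weakly to $p$ as $\epsilon\downarrow0$, so one of them is not in $\cC$. Call it $g$. In both cases $g=e^{-V}$ is positive, integrable and $C^4$. By Lemma~\ref{lem:local}(a) there are $z$ and $t_0$ with
\[
V''(z)>0,\qquad g_{z,t_0}''(0)=0,\qquad g_{z,t_0}^{(4)}(0)>0 .
\]

We build an instance with $i=1$ whose likelihood imitates $g_{z,t_0}$. If $g=q$, take $M=1$, $y_1=z$ and $A_{11}=-1$. If $g=g_\epsilon$, take $M=2$, $\gamma_2=1$, $y_1=z/\epsilon$ and $(A_{11},A_{12})=(-1,1)/\epsilon$. Choose $w$ with $\beta=q'(w)/q(w)\neq0$. Append $k$ rows with $y_n=w$, $A_{n1}=-t/(k\beta)$ and, if $M=2$, $A_{n2}=0$. Then
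\[
f(x)\propto g(z+x)\,q\Big(w+\frac{tx}{k\beta}\Big)^k .
\]

At $x=0$ the first derivatives of $\log f$ and $\log g_{z,t}$ agree. Their derivatives of order $j=2,3,4$ differ by $c_jt^j/k^{j-1}$, with constants $c_j$ independent of $t$ and $k$. In particular,
\[
f''(0)/f(0)=(t-V'(z))^2-V''(z)+c_2t^2/k .
\]
As $k\to\infty$, this quadratic in $t$ converges to one with a simple zero at $t_0$. For large $k$ it therefore has a simple zero $t_k$, with $t_k\to t_0$. Fix $k$ so large that $f^{(4)}(0)>0$ at $t=t_k$. By \eqref{eq:expansion}, $\ell(\gamma_0)>f(0)$ for some $\gamma_0$. Both sides are continuous in $t$, so this inequality persists when we move $t$ slightly to the side of $t_k$ on which $f''(0)<0$. This proves \eqref{eq:failure}, and hence $\hat\gamma<\infty$.

Condition \eqref{eq:prune} fails because it would imply $\ell<f(0)$. Finally, by \eqref{eq:expansion}, $\ell$ drops below $f(0)$ to the right of $\gamma_0$ and then converges to $f(0)$. So it is not quasi-concave.
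\end{proof}

Together, the two theorems give the characterization.

\begin{corollary}\label{cor:equiv}
Under A1--A3 the following are equivalent.
\begin{enumerate}
\item[(i)] $q\in\cC$ and $p$ is admissible.
\item[(ii)] In every instance, \eqref{eq:prune} or \eqref{eq:keep} holds.
\item[(iii)] In every instance, $\hat\gamma=\infty$ if and only if $f''(0)\leq0$.
\item[(iv)] In every instance, $\ell$ is quasi-concave.
\end{enumerate}
\end{corollary}

\subsubsection*{Remark 2}
The proof of Theorem~\ref{thm:suff} is unchanged if each noise sample and each weight has its own PDF. It also covers correlated noise $\bm B\bm v$ with invertible $\bm B$, after multiplying the model by $\bm B^{-1}$.

\subsubsection*{Remark 3}
Corollary~\ref{cor:equiv} stays true if only overcomplete dictionaries are allowed, since appending columns with $\gamma_j=\infty$ does not change $f$. For Gaussian noise, the $k$ appended rows in the proof of Theorem~\ref{thm:nec} can be merged into one. Every non-admissible prior then already fails for some $2\times2$ dictionary.

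\section{Gaussian and Non-Gaussian Examples}
\label{sec:examples}

We first write out the test of Theorem~\ref{thm:suff}. We then determine whether it is exact for several common densities.

\subsection{Form of the Pruning Test}

Under the hypotheses of Theorem~\ref{thm:suff}, write $f=e^{-V}$ and set $\sigma^2=1/V''(0)$ and $\mu=-\sigma^2V'(0)$. These are the variance and mean of the Gaussian curve that matches $f$ to second order at $0$. By \eqref{eq:second}, the weight is kept if and only if $|\mu|>\sigma$. For Gaussian $p$ and $q$, which clearly lie in $\cC$, this is the classical criterion \cite{faul2001,moederl2025}. Corollary~\ref{cor:equiv} thus identifies the models in which this local Gaussian approximation never changes a pruning decision.

For white Gaussian noise with precision $\lambda$ and any admissible prior, differentiating \eqref{eq:f} shows that the weight is pruned if and only if
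\[
\lambda\,\E_0\Big[\Big(\bm a_i^\Tr\big(\bm y-\textstyle\sum_{j\neq i}\bm a_jx_j\big)\Big)^2\Big]\leq\|\bm a_i\|^2 .
\]
Here $\E_0$ is the posterior expectation with $x_i$ fixed at $0$. One matrix of second moments of the residual therefore gives the exact decision for all currently inactive columns.

\subsection{Admissible and Non-Admissible Densities}

Admissibility does not depend on scale, so we do not normalize variances below.

\subsubsection*{Perturbed Gaussians}
Let $V(x)=x^2/2+U(x)$, where $|U''|$, $|U'''|$ and $|U^{(4)}|$ are at most $1/4$. Then $h\geq3/4$, and $Q+2h^2-4\sqrt h\,|T|\geq2h^2-\sqrt h-1/4>0$. So $\cC$ contains an infinite-dimensional neighborhood of the Gaussian, including skewed noise densities.

\subsubsection*{Gamma and beta densities}
For $V(x)=\beta x-\alpha\log x$ on $(0,\infty)$ we have $r=x/\sqrt\alpha$. Hence \eqref{eq:third} and \eqref{eq:r} hold if $\alpha\geq9$. By Lemma~\ref{lem:approx}, gamma densities of shape at least $10$ are admissible. By Lemmas~\ref{lem:local}(b) and~\ref{lem:approx}, so are the compactly supported priors proportional to $(1-x^2)_+^\alpha$ with $\alpha\geq9$.

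\subsubsection*{Exponential and heavier tails}
Let $p$ be an admissible prior such that $p(x)/(x^\alpha e^{-\beta x})$ stays between two positive constants as $x\to\infty$, where $\beta>0$. We claim that $\alpha\geq9$.

By Remark~1, $e^{-V}=p*\varphi_1$ lies in $\cC$. It has the same tail order as $p$, as one sees by splitting the convolution integral at $x/2$. From $|r'|\leq1/3$ we get $V''(x)\geq9/(x+c)^2$ for $x>0$, with $c=3r(0)$. Therefore
\[
V(x)-\beta x+9\log(x+c)=(9-\alpha)\log x+O(1)
\]
is convex on $(0,\infty)$. A convex function that is $o(x)$ at infinity is nonincreasing, so $\alpha\geq9$.

The Laplace and logistic densities have $\alpha=0$ and are not admissible. Neither are Student's $t$ densities, which are not log-concave. Theorem~\ref{thm:nec} applies to all three as priors (with more than four degrees of freedom for Student's $t$, because of A2), and to the last two as noise densities.

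\subsubsection*{Bessel K priors}
The Bessel~K density with shape $\nu>0$ is proportional to $|x|^{\nu-1/2}K_{\nu-1/2}(|x|)$. It is the Gaussian scale mixture with gamma-distributed variance, see e.g.\ \cite{pedersen2015}, and $\nu=1$ gives the Laplace density.

\begin{corollary}
Let $q\in\cC$ and let $p$ be the Bessel~K prior with shape $\nu$. Then the statements of Corollary~\ref{cor:equiv} hold if and only if $\nu\geq10$.
\end{corollary}

\begin{proof}
The tail of $p$ has order $x^{\nu-1}e^{-x}$, so $\nu\geq10$ is necessary. Conversely, $p$ is the PDF of the difference of two independent gamma variables of shape $\nu$. If $\nu\geq10$, approximate the gamma density by the PDFs $e^{-V_k}$ of Lemma~\ref{lem:approx}. Lemmas~\ref{lem:local}(b) and~\ref{lem:marginal}, applied to $W(x,s)=V_k(x+s)+V_k(s)$, give PDFs in $\cC$ that converge weakly to $p$.
\end{proof}

\section{Conclusion and Outlook}

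Under A1--A3, the two pruning criteria of \cite{moederl2025} are complementary in all instances exactly when the noise density satisfies \eqref{eq:C} and the prior is a weak limit of densities that do. In these models F-SBL behaves as in the Gaussian case: the sign of $f''(0)$ decides pruning, and each finite update is the only stationary point of $\ell$. In all other models, $\gamma=\infty$ can be a local maximum that is not global.

The characterization concerns all instances at once. A non-admissible prior can still give an exact test for special dictionaries, such as orthogonal ones in white Gaussian noise, where $f$ is Gaussian. We do not characterize these dictionaries. We also do not treat precisions shared by several weights, which is the setting of the quasi-concavity conjecture in \cite{yoshida2025}.

\appendix
\subsection{Proof of Lemma~\ref{lem:marginal}}
\label{app:marginal}

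We reach the marginal by running the heat flow in $\bm s$, and we show that this flow preserves \eqref{eq:C} on every line. The link between marginalization, heat flow and log-concavity is classical \cite{brascamp1976}. Minimizing over directions as well as positions is borrowed from Hamilton's maximum principle for tensors \cite{hamilton1982}.

Write $\bm\xi=(x,\bm s)$, let $\bm Z$ be standard Gaussian in $\R^m$, and put
\[
W_\tau(\bm\xi)=-\log\E\exp\big(-W(x,\bm s+\sqrt\tau\bm Z)\big),\quad\tau\geq0 .
\]
The function $e^{-W}$ has bounded continuous derivatives up to order four. So the derivatives of $W_\tau$ in $\bm\xi$ up to order four are continuous in $(\tau,\bm\xi)$, and they are smooth in $(\tau,\bm s)$ for $\tau>0$. Moreover,
\begin{equation}\label{eq:pde}
\partial_\tau W_\tau=\tfrac12\Delta_{\bm s}W_\tau-\tfrac12\|\nabla_{\bm s}W_\tau\|^2 .
\end{equation}
For $\bm u\in\R^{1+m}\setminus\{\bm0\}$, let $D$ be the derivative in $\bm\xi$ along $\bm u$. In this appendix $h=D^2W_\tau$, $T=D^3W_\tau$, $Q=D^4W_\tau$, and
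\[
\kappa=T/h^{3/2},\qquad\Phi=Q+2h^2-4\sqrt h\,T .
\]
Replacing $\bm u$ by $-\bm u$ changes the sign of $T$ and leaves $h$ and $Q$ unchanged. So, given $h>0$, Condition \eqref{eq:C} holds on all lines if and only if $\Phi\geq0$ for all $\bm\xi$ and $\bm u$.

\emph{Step 1: $W_\tau$ is regular, uniformly for bounded $\tau$.}
Let $\nabla^2W\succeq\delta\bm I$ and $\delta_\tau=\delta/(1+\delta\tau)$. The function
\[
W(x,\bm s+\sqrt\tau\bm z)+\tfrac12\|\bm z\|^2-\tfrac12\delta_\tau\|\bm\xi\|^2
\]
is convex in $(\bm\xi,\bm z)$. Marginals of log-concave functions are log-concave \cite{prekopa1973}, so $\nabla^2W_\tau\succeq\delta_\tau\bm I$.

For the upper bounds, let $\|\bm u\|=1$. Let $\tilde{\bm Z}$ have density proportional to $e^{-P}$, where $P(\bm z)=W(x,\bm s+\sqrt\tau\bm z)+\|\bm z\|^2/2$, and put $Y_j=D^jW(x,\bm s+\sqrt\tau\tilde{\bm Z})$. In terms of joint cumulants,
\begin{align*}
h&=\E Y_2-\cum(Y_1,Y_1),\\
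T&=\E Y_3-3\cum(Y_1,Y_2)+\cum(Y_1,Y_1,Y_1),\\
Q&=\E Y_4-4\cum(Y_1,Y_3)-3\cum(Y_2,Y_2)\\
&\quad+6\cum(Y_1,Y_1,Y_2)-\cum(Y_1,Y_1,Y_1,Y_1).
\end{align*}
If $\bm z_0$ minimizes $P$, then $(\bm z-\bm z_0)\cdot\nabla P(\bm z)\geq\|\bm z-\bm z_0\|^2$. Integration by parts gives $\E\|\tilde{\bm Z}-\bm z_0\|^2\leq m$ and $\E\|\tilde{\bm Z}-\bm z_0\|^4\leq m(m+2)$. The variables $Y_2,Y_3,Y_4$ are bounded, and $Y_1,Y_2,Y_3$ are Lipschitz functions of $\tilde{\bm Z}$ with constant $O(\sqrt\tau)$. Hence each cumulant above with $j$ arguments is $O(\tau^{j/2})$, uniformly in $\bm\xi$ and $\bm u$. This bounds $h$, $T$ and $Q$. Polarization then bounds all derivatives of orders two to four.

The same formulas show that, as $\tau\downarrow0$, $h$ and $T$ differ by $O(\sqrt\tau)$ from $D^2W$ and $D^3W$ at $(x,\bm s+\sqrt\tau\bm z_0)$, again uniformly. At $\tau=0$ we have $|\kappa|\leq2/3$ by Lemma~\ref{lem:local}(a). So there is $\tau_1>0$ with
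\begin{equation}\label{eq:kappa}
|\kappa|\leq2\quad\text{for all $\tau\in[0,\tau_1]$ and all $\bm\xi$, $\bm u$.}
\end{equation}

\emph{Step 2: evolution of $\Phi$.}
Put $\cL=\partial_\tau-\frac12\Delta_{\bm s}+\nabla_{\bm s}W_\tau\cdot\nabla_{\bm s}$ and $\bm b_j=\nabla_{\bm s}D^jW_\tau$. Applying $D^2$, $D^3$ and $D^4$ to \eqref{eq:pde} gives
\begin{gather*}
\cL h=-\|\bm b_1\|^2,\qquad\cL T=-3\bm b_1\cdot\bm b_2,\\
\cL Q=-4\bm b_1\cdot\bm b_3-3\|\bm b_2\|^2 .
\end{gather*}
By the chain and product rules,
\begin{align*}
\cL(h^2)&=-2h\|\bm b_1\|^2-\|\bm b_2\|^2,\\
\cL(\sqrt h\,T)&=-3\sqrt h\,\bm b_1\cdot\bm b_2-\frac{\kappa h}2\|\bm b_1\|^2
+\frac\kappa8\|\bm b_2\|^2-\frac{\bm b_2\cdot\bm b_3}{2\sqrt h}.
\end{align*}
With $\bm d=\bm b_2-2\sqrt h\,\bm b_1$, these add up to
\begin{align*}
\cL\Phi&=\frac2{\sqrt h}\,\bm d\cdot\bm b_3+(2\kappa-4)h\|\bm b_1\|^2\\
&\quad+12\sqrt h\,\bm b_1\cdot\bm b_2-\Big(5+\frac\kappa2\Big)\|\bm b_2\|^2 .
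\end{align*}
Let $\nabla'$ be the gradient with respect to the last $m$ entries of $\bm u$. Then $\nabla'h=2\bm b_1$, $\nabla'T=3\bm b_2$ and $\nabla'Q=4\bm b_3$, so
\[
\bm b_3=(\kappa-2)h\,\bm b_1+3\sqrt h\,\bm b_2+\tfrac14\nabla'\Phi .
\]
After this substitution, the terms that do not contain $\nabla'\Phi$ form a perfect square:
\begin{equation}\label{eq:key}
\cL\Phi=\Big(1-\frac\kappa2\Big)\|\bm d\|^2+\frac{\bm d\cdot\nabla'\Phi}{2\sqrt h}.
\end{equation}
By \eqref{eq:kappa} and Step~1, there is a constant $C_1$ such that $\cL\Phi\geq-C_1\|\nabla'\Phi\|$ for $\tau\in(0,\tau_1]$ and $\|\bm u\|=1$.

\emph{Step 3: maximum principle.}
Fix $x$. By Step~1, $\nabla_{\bm s}W_\tau$ grows at most linearly in $\bm s$, uniformly for $\tau\leq\tau_1$. So $\chi=e^{C\tau}(1+\|\bm s\|^2)$ satisfies $\cL\chi>4C_1\chi$ if $C$ is large enough. For $\epsilon>0$ put
\[
\Psi=\Phi+\epsilon\chi\|\bm u\|^4 .
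\]
For $\|\bm u\|=1$, the function $\Psi$ is positive at $\tau=0$. Since $\Phi$ is bounded, it is also positive for large $\|\bm s\|$, uniformly in $\tau\leq\tau_1$.

Suppose that $\Psi$ is not positive throughout $[0,\tau_1]$. By compactness there is a first time $\tau_0\in(0,\tau_1]$ at which it has a zero $(\bm s_0,\bm u_0)$ with $\|\bm u_0\|=1$. As $\Psi$ is positively homogeneous of degree four in $\bm u$, this zero is a minimum over all $\bm s$ and all $\bm u\neq\bm0$. At this point $\partial_\tau\Psi\leq0$, $\nabla_{\bm s}\Psi=\bm0$ and $\Delta_{\bm s}\Psi\geq0$, so $\cL\Psi\leq0$. Also $\nabla'\Psi=\bm0$, so $\|\nabla'\Phi\|\leq4\epsilon\chi$. Step~2 then gives
\[
\cL\Psi\geq-4C_1\epsilon\chi+\epsilon\cL\chi>0,
\]
a contradiction. Letting $\epsilon\downarrow0$, and since $x$ was arbitrary, we get $\Phi\geq0$ for all $\tau\leq\tau_1$, $\bm\xi$ and $\bm u$.

\emph{Step 4: long times.}
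Let $S$ be the set of $\tau$ for which $\Phi\geq0$ for all $\bm\xi$ and $\bm u$. It is closed and contains $0$. If $\tau\in S$, then $W_\tau$ satisfies the hypotheses of the lemma. By the semigroup property and Steps~1--3, $S$ then contains an interval $[\tau,\tau']$ with $\tau'>\tau$. Hence $S=[0,\infty)$. In particular, for each $\tau>0$ the integrable function of $x$
\[
(2\pi\tau)^{m/2}e^{-W_\tau(x,\bm0)}=\int e^{-W(x,\bm s)-\|\bm s\|^2/(2\tau)}\dd\bm s
\]
belongs to $\cC$. As $\tau\uparrow\infty$ it converges pointwise to $\int e^{-W(x,\bm s)}\dd\bm s$. This limit is positive, integrable and $C^4$ because $W$ is regular. Lemma~\ref{lem:global}(c) completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

After a shift, $V$ is minimal at $0\in I$. The function $r=(V'')^{-1/2}$ satisfies \eqref{eq:r} and $|r'|\leq1/3$. At a finite endpoint of $I$ it has a limit. This limit is $0$, since otherwise $V$ would stay bounded there. Hence $\theta(x)=\int_0^x\mathrm dw/r(w)$ diverges at both ends of $I$, finite or not, and maps $I$ onto $\R$. Let $x(\theta)$ be its inverse and put $\rho(\theta)=r'(x(\theta))$. With a dot denoting $\mathrm d/\mathrm d\theta$, we have $|\rho|\leq1/3$, $\dot\rho=rr''\leq\psi(|\rho|)$ and
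\[
\dot x(\theta)=r(x(\theta))=r(0)\exp\int_0^\theta\rho .
\]

We now cut off $\rho$. Choose a smooth, compactly supported $\zeta:\R\to[0,1]$ with $\zeta=1$ on $[-1,1]$ and $|\zeta'|\leq2$. Put $\lambda_k(\theta)=(1-1/k)\zeta(\theta/k)$ and $\rho_k=\lambda_k\rho$. Then $|\dot\lambda_k\rho|\leq2/(3k)$, while
\[
\psi(|\rho_k|)-\lambda_k\psi(|\rho|)=(1-\lambda_k)(1-3\lambda_k\rho^2)\geq\frac2{3k}.
\]
Therefore $\dot\rho_k\leq\psi(|\rho_k|)$. Define
\[
r_k(\theta)=r(0)\exp\int_0^\theta\rho_k,\qquad x_k(\theta)=\int_0^\theta r_k .
\]
The function $r_k$ is positive, and it is constant near $+\infty$ and near $-\infty$. So $x_k$ is a diffeomorphism of $\R$. Define $V_k$ on $\R$ by $V_k''(x_k(\theta))=r_k(\theta)^{-2}$, $V_k(0)=V(0)$ and $V_k'(0)=0$. Then $V_k$ is regular. The derivative of $(V_k'')^{-1/2}$ at $x_k(\theta)$ is $\rho_k(\theta)$. So $V_k$ satisfies \eqref{eq:r}, and hence \eqref{eq:C}.

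As $k\to\infty$, $r_k(\theta)\to r(x(\theta))$ and $x_k(\theta)\to x(\theta)$ locally uniformly. Thus $V_k\to V$ uniformly on each $[a,b]\subset I$ with $a<0<b$. Outside $[a,b]$, convexity bounds $V_k$ from below by its extended chords through $0,a$ and through $0,b$. This gives a common bound $e^{-V_k(x)}\leq C'e^{-c|x|}$ for large $k$, with $c>0$. Since $V(a)$ and $V(b)$ can be made arbitrarily large, it also shows that $e^{-V_k}\to g$ uniformly on $\R$. By dominated convergence, $e^{-V_k}\to g$ in $L^1$. Normalizing $e^{-V_k}$ gives the required PDFs.

Finally, a PDF in $\cC$ satisfies the hypotheses with $I=\R$. Indeed, \eqref{eq:third} holds by Lemma~\ref{lem:local}(a), and a convex $V$ with integrable $e^{-V}$ tends to $\infty$ at $\pm\infty$.\hfill$\square$

\end{document}
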